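# Adversarial Training Without a Minty Condition: The Optimal Rate Is 1/log K

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-implicit hybrid gradient methods (SI-HGs) find stationary points of the adversarial training problem at rate $O(1/K)$ under a weak Minty condition. We determine what remains of this rate when the condition is dropped. For smooth nonnegative losses, no randomized method making $K$ queries to gradients and implicit steps of bounded size can guarantee a squared stationarity residual of order smaller than $1/\log K$. This holds for every number $n$ of samples, in dimension $O(\log K\log(nK))$ per sample. A deterministic gradient method attains $O(1/\log K+1/n)$ in every dimension, so the bound is tight for $K\le 2^n$. Thus, on large datasets, an $\varepsilon$-stationary point costs $2^{\Theta(1/\varepsilon^2)}$ queries. The cost becomes polynomial once the implicit step size reaches order $1/\varepsilon^2$, and this threshold is optimal up to a logarithmic factor.

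## 1 INTRODUCTION

Adversarial training (AT) fits parameters $w$ against one perturbation per training sample. If $\ell_i$ is the loss on sample $i$ and $\mathbb B$ is an $\ell_\infty$ ball centered at the origin, the problem is

$$
\min_w\ \max_{\delta\in\mathbb B^n}\ \phi(w,\delta),\qquad \phi(w,\delta)=\frac1n\sum_{i=1}^n\ell_i(w,\delta_i). \tag{1}
$$

Kim and Seo (2022) proposed SI-HGs, which alternate an explicit step on $w$ with an implicit step on $\delta$. They proved an $O(1/K)$ rate under the weak Minty variational inequality (MVI) condition. They left open whether AT satisfies this condition, and motivated it in part by the intractability of general nonconvex-nonconcave problems.

However, (1) has special structure: it is separable in $\delta$, and each block has weight $1/n$. The known hard minimax instances have a single block. Planting one in a single sample dilutes its effect. Copying it to every sample lets the samples choose different perturbations, whose gradients in $w$ may cancel. These instances therefore do not determine the complexity of AT on a large dataset, with or without implicit steps.

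We determine this complexity. Below, $L$ is the smoothness constant, $\Delta$ is the scale of the loss, and $\tau$ is the largest permitted implicit step size.

- **Lower bound.** For every $n$, every method has worst-case squared residual $\Omega\big(L\Delta/((1+L\tau)\log K)\big)$ after $K$ queries. Hence no SI-HG with bounded step size has a polynomial rate without an assumption beyond smoothness and separability.
- **Matching upper bound.** A recursive gradient method attains $O(L\Delta/\log K+L\Delta/n)$. It needs neither concavity nor an MVI condition, and its guarantee is independent of the dimension and of the radius of $\mathbb B$.
- **A threshold for implicit steps.** An anchored variant of stochastic SI-HG (SSI-HG) has polynomial complexity when $\tau\gtrsim\Delta/\varepsilon^2$. The lower bound shows that this step size is necessary up to a logarithmic factor.

**Table 1.** Rates for the squared residual. The first three rows use the norms and iteration counts of the cited works.

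| Result | Additional assumption | Bound |
|---|---|---|
| Wang et al. (2019), Seidman et al. (2020) | Local strong concavity | $O(K^{-1/2})$ plus a constant |
| Kim and Seo (2022) | Weak MVI with small parameter | $O(1/K)$ |
| Bernasconi et al. (2026) | One block | $\Omega(1/\operatorname{polylog}K)$ |
| Theorem 1 | Bounded $\tau$, any $n$ | $\Omega(1/\log K)$ |
| Theorem 2 | None | $O(1/\log K+1/n)$ |
| Theorem 3 | Implicit steps, $K\le n^2$ | $O(n/K+1/\tau)$ |

## 2 RELATED WORK

**Guarantees under Additional Structure.** Diakonikolas et al. (2021) introduced the weak MVI condition. Pethick et al. (2022) and Alacaoglu et al. (2024) enlarged the admissible range of its parameter. Sinha et al. (2018) make the inner problem concave with a strong quadratic penalty. Jin et al. (2020) assume a global maximization oracle and find near-stationary points of the Moreau envelope of $\max_\delta\phi(\cdot,\delta)$. Theorem 3 is related to these last two works, but it produces a single pair $(w,\delta)$ that is nearly stationary for both players.

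**Lower Bounds for Minimax Problems.** Daskalakis et al. (2021) proved exponential query lower bounds under joint constraints, building on Hirsch et al. (1989). For product constraints, Bernasconi and Castiglioni (2026) proved PPAD-hardness.

The closest result to ours is that of Bernasconi et al. (2026). They show that $2^{m^{\Omega(1)}}$ queries are needed on $[0,1]^m\times[0,1]^m$ at inverse polynomial accuracy. Their construction has dimension $O(q^{12})$ for a bound of $2^{\Omega(q^{1/3})}$. In our Euclidean formulation, the case $n=1$ of Theorem 1 gives $2^{\Omega(\sqrt m)}$ by a different construction. Moreover, our bound survives averaging over any number of blocks, and its exponent in $\varepsilon$ is then optimal.

**Borrowed Techniques.** Chains with flat regions, random hidden directions and radial clipping follow Carmon et al. (2020). Truncating such a chain to handle proximal queries follows Woodworth and Srebro (2016). Rubinstein (2016) used codewords to fit an exponentially long path into few Euclidean dimensions. Independent rounding of blocks is a standard form of the Shapley–Folkman principle; see Liu et al. (2020). Our Lyapunov function for Theorem 3 resembles those used for momentum methods on weakly convex functions (Mai and Johansson, 2020).

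## 3 PRELIMINARIES

**Notations.** Norms are Euclidean or spectral, and $[n]=\{1,\dots,n\}$. We write $\Pi_{\mathbb B}$ for the projection onto $\mathbb B$ and $N_{\mathbb B}$ for its normal cone.

**Assumption 1.**

(a) Each $\ell_i$ is nonnegative and has an $L$-Lipschitz gradient.

(b) $\phi(0,0)\le\Delta$, and $\phi(w,\delta)\le\phi(w,0)+\Delta$ for all $w$ and all $\delta\in\mathbb B^n$.

Thus $\Delta$ bounds the initial natural loss and the increase in loss that an attack can cause.

**Stationarity.** For $\delta\in\mathbb B^n$, define

$$
\|F(w,\delta)\|^2=\|\nabla_w\phi(w,\delta)\|^2+\frac1n\sum_{i=1}^n r_i^2,\qquad
r_i=\operatorname{dist}\big(\nabla_\delta\ell_i(w,\delta_i),N_{\mathbb B}(\delta_i)\big). \tag{2}
$$

This is the saddle subdifferential norm of Kim and Seo (2022) in the variables $\delta_i/\sqrt n$, in which $\phi$ is still $L$-smooth. Nonnegativity and smoothness give

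$$
\|\nabla\ell_i\|^2\le2L\ell_i,\qquad \|\nabla_w\phi\|^2\le\|F\|^2\le2L\phi. \tag{3}
$$

The scaling matters when $n$ grows. In the unscaled variables, the sum in (2) has weight $1/n^2$. By (3), gradient descent with $\delta=0$ would then achieve $O(L\Delta/K+L\Delta/n)$ without attacking any sample.

**Oracle Model.** A query consists of a point $(w,\delta_1,\dots,\delta_n)$ and a step size $t\in(0,\tau]$. For every $i$, the oracle returns $\ell_i(w,\delta_i)$, $\nabla\ell_i(w,\delta_i)$ and an exact implicit step

$$
\delta_i^+\in\operatorname*{argmax}_{z\in\mathbb B}\ \ell_i(w,z)-\frac1{2t}\|z-\delta_i\|^2. \tag{4}
$$

Ties are broken by a fixed rule. The value $\tau=0$ means that only values and gradients are returned. Step (4) is the implicit step of Kim and Seo (2022) with their step size equal to $nt$.

Algorithms may use randomness and unlimited memory and computation. The model includes their three methods SSI-HG, DSI-HG and MSI-HG, as well as multi-step projected gradient AT. A single query processes the entire dataset.

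## 4 THE OPTIMAL RATE

**Lower Bound.** We begin with the main result. All proofs are in Appendix A.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $K\ge2$, $L,\Delta>0$ and $0\le\tau<\infty$. For every randomized algorithm making at most $K$ queries, there is an instance satisfying Assumption 1 on which, with probability at least $1/2$, the output obeys*

$$
\|F(w,\delta)\|^2\ge\frac{c\,L\Delta}{(1+L\tau)\log K}.
$$

*The losses are identical and infinitely differentiable. The dimensions of $w$ and of each $\delta_i$ are at most $C\log K\log(nK)$.*

The construction starts from a chain. Coordinate $j-1$ of the minimizer weakly drives coordinate $j$ of the maximizer, which strongly drives coordinate $j$ of the minimizer. In a plain chain the maximizer could switch on all its coordinates at once, making $\Delta$ proportional to the length.

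We lay the chain along a depth-first tour of a binary tree. At each depth, the last node in use masks all earlier ones, so $\Delta$ is only logarithmic in the length. A sample can now mask the current link by running ahead. Doing so releases a term that drives the minimizer toward the exit of the current node. All samples that run ahead push in this same direction, so averaging cannot cancel their gradients.

**A Matching Gradient Method.** Define the merit function

$$
Q(w,\delta)=\phi(w,\delta)-\frac1{4L}\|\nabla_w\phi(w,\delta)\|^2.
$$

Algorithm 1 searches for a perturbation with large merit at a prescribed $w$. Unless it encounters a nearly stationary point, each level of recursion raises the merit. This cannot continue for long, because $Q(0,\cdot)\le2\Delta$.

> **Algorithm 1:** $\mathrm{Raise}(w,k)$
>
> 1. If $k=0$, return $0\in\mathbb B^n$.
> 2. Set $x=\mathrm{Raise}(w,k-1)$.
> 3. Set $y=\mathrm{Raise}\big(w-\frac1{4L}\nabla_w\phi(w,x),\,k-1\big)$.
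> 4. Choose $z$ with $z_i\in\{x_i,y_i\}$ so that $Q(w,z)$ is at least its mean over the $2^n$ choices.
> 5. Set $x_i^+=\Pi_{\mathbb B}[x_i+\frac1L\nabla_\delta\ell_i(w,x_i)]$ for all $i$, and record $(w,x^+)$.
> 6. Return whichever of $z$ and $x^+$ has the larger value of $Q(w,\cdot)$.

In line 4, $Q(w,z)$ is a quadratic polynomial in $n$ binary choices. Its coefficients are known from queries at $(w,x)$ and $(w,y)$. The method of conditional expectations therefore finds $z$ efficiently, with no further queries. One more query evaluates $x^+$, so a call of depth $k$ uses at most $3(2^k-1)$ queries in total.

**Theorem 2.** *Under Assumption 1, for every $k\ge1$, the best pair recorded during $\mathrm{Raise}(0,k)$ satisfies*

$$
\|F(w,\delta)\|^2\le7000\,L\Delta\left(\frac1k+\frac1n\right).
$$

### 4.1 Long Implicit Steps

Theorem 1 leaves room for faster methods when $\tau$ is large. Let $P_i(w)$ be the answer to (4) with center $0$ and $t=\tau$. Algorithm 2 is SSI-HG without extrapolation and with the center of the implicit step held fixed.

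> **Algorithm 2:** Anchored SSI-HG
>
> 1. Set $w^0=0$ and $\delta_i^0=P_i(0)$ for all $i$.
> 2. For $k=0,1,\dots$:
>    - Set $w^{k+1}=w^k-\frac1{4nL}\nabla_w\phi(w^k,\delta^k)$.
>    - Draw $i\in[n]$ uniformly, set $\delta_i^{k+1}=P_i(w^{k+1})$, and keep the other blocks.

**Theorem 3.** *Under Assumption 1, for $\tau>0$ and $1\le K\le n^2$, Algorithm 2 satisfies*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|F(w^k,\delta^k)\|^2\le\frac{1600\,nL\Delta}{K}+\frac{4\Delta}{\tau}.
$$

**Corollary 4.** *Let $T=L\Delta/\varepsilon^2$. Suppose $T\ge C$ and $n\ge CT$ for a sufficiently large absolute constant $C$. Consider finding a point with $\|F\|\le\varepsilon$, with probability at least $2/3$, under Assumption 1.*

*(a) If $\tau\le1/L$, the query complexity is $2^{\Theta(T)}$.*

*(b) Suppose also that $n\le T^{O(1)}$. The query complexity is polynomial in $T$ if $\tau\ge C\Delta/\varepsilon^2$. It is superpolynomial if $\tau=o\big(\Delta/(\varepsilon^2\log T)\big)$.*

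## 5 A DISCUSSION OF LIMITATIONS

### 5.1 Remaining Gaps

Theorems 1 and 2 match up to absolute constants when $\tau\le1/L$ and $3\le K\le2^n$. We do not prove that the $1/n$ term is necessary beyond this range. For step sizes between $1/L$ and $\Delta/\varepsilon^2$, we locate the transition to polynomial complexity up to a logarithm, but do not determine the exact exponent below it.

### 5.2 Scope of the Model

The hard loss depends on $K$ and is not derived from a standard network architecture. It does not conflict with guarantees that assume an MVI condition. It shows that a polynomial guarantee for gradient-based AT must use some property of the loss beyond Assumption 1.

### 5.3 Cost of an Implicit Step

For $\tau>1/L$, problem (4) may be nonconcave. Theorem 3 counts its exact solution as one query. Corollary 4 shows that, in the worst case, polynomially many gradient evaluations cannot replace these long steps.

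## 6 CONCLUSION

Separability gives AT a dimension-free convergence guarantee, down to a squared residual of order $1/n$, without any Minty condition. In this range the optimal rate is $\Theta(1/\log K)$, and implicit steps of bounded size do not improve it. A polynomial query bound requires implicit steps of size nearly $\Delta/\varepsilon^2$, and steps of that order suffice.

## References

- Alacaoglu, A., Kim, D., and Wright, S. (2024). Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. *ICML*.
- Bernasconi, M. and Castiglioni, M. (2026). The complexity of min-max optimization with product constraints. arXiv:2602.04665.
- Bernasconi, M., Castiglioni, M., Celli, A., and Hollender, A. (2026). Min-max optimization requires exponentially many queries. arXiv:2605.13806.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
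- Daskalakis, C., Skoulakis, S., and Zampetakis, M. (2021). The complexity of constrained min-max optimization. *STOC*.
- Diakonikolas, J., Daskalakis, C., and Jordan, M. (2021). Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*.
- Hirsch, M., Papadimitriou, C., and Vavasis, S. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.
- Jin, C., Netrapalli, P., and Jordan, M. (2020). What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*.
- Kim, B. and Seo, J. (2022). Semi-implicit hybrid gradient methods with application to adversarial robustness. *AISTATS*. arXiv:2202.10523.
- Liu, K., Oudjane, N., and Wan, C. (2020). Approximate Nash equilibria in large nonconvex aggregative games. arXiv:2011.12604.
- Mai, V. and Johansson, M. (2020). Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. *ICML*.
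- Pethick, T., Latafat, P., Patrinos, P., Fercoq, O., and Cevher, V. (2022). Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems. *ICLR*.
- Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Seidman, J., Fazlyab, M., Preciado, V., and Pappas, G. (2020). Robust deep learning as optimal control: Insights and convergence guarantees. *L4DC*.
- Sinha, A., Namkoong, H., and Duchi, J. (2018). Certifying some distributional robustness with principled adversarial training. *ICLR*.
- Wang, Y., Ma, X., Bailey, J., Yi, J., Zhou, B., and Gu, Q. (2019). On the convergence and robustness of adversarial training. *ICML*.
- Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## A MISSING PROOFS

In Sections A.1–A.3, $\lambda\in(0,1)$ is a small absolute constant, fixed in Lemma 9. The letter $C$ denotes constants that may change between lines. They do not depend on $\lambda$, $n$, the depth of the tree, or the dimension.

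### A.1 A chain on a binary tree

Take a complete binary tree with depths $1,\dots,h$. A depth-first tour enters and leaves each node once. Number these events $0,1,\dots,N$, where $N=2^{h+1}-3$. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the two events of node $v$. The root has events $0$ and $N$.

For a leaf, put $J_v=\{\mathrm{out}(v)\}$. For a node with children $v_1,v_2$, visited in that order, put

$$
J_v=\{\mathrm{in}(v_1),\ \mathrm{in}(v_2),\ \mathrm{out}(v)\}.
$$

The sets $J_v$ partition $[N]$. Write $v\prec v'$ if the two nodes have equal depth and $v$ is visited first. In that case, $\mathrm{in}(v')$ and all elements of $J_{v'}$ exceed $\mathrm{out}(v)$.

A second partition of $[N]$ consists of $2h-1$ *groups*. For $l\ge2$, the entry group $\Gamma_l^{\rm in}$ contains the entry events at depth $l$. For $l\ge1$, the exit group $\Gamma_l^{\rm out}$ contains the exit events at depth $l$.

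Fix two $C^\infty$ functions on $\mathbb R$:

- $S$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\pi$ is nonnegative and nonincreasing, with $\pi'=-1$ on $[-1,1]$ and $\pi'=0$ outside $[-2,2]$.

For $a,b\in\mathbb R^N$, with the convention $a_0=1$, define

$$
\begin{aligned}
U_v&=\sum_{j\in J_v}\Big[S(b_j)\pi(a_j)+\lambda^3S(a_{\mathrm{in}(v)})S(a_{j-1})\pi(-b_j)\Big],\\
W_v&=\lambda^2S(a_{\mathrm{in}(v)})\,\pi(a_{\mathrm{out}(v)}),\\
H_v&=1-S\bigg(\sum_{v'\succ v}\Big[S(4a_{\mathrm{in}(v')})+\sum_{j\in J_{v'}}S(4b_j)\Big]\bigg),\\
G(a,b)&=\sum_v\big[H_vU_v+(1-H_v)W_v\big].
\end{aligned}
$$

Here $U_v$ contains the links of the chain, $H_v$ is the mask, and $W_v$ drives the exit coordinate.

**Lemma 5 (Regularity).** *Let $q_l$ be the number of non-root nodes of depth $l$ with $a_{\mathrm{in}(v)}\ge1/2$. Then*

$$
0\le G\le C\sum_l(1+q_l),\qquad \|\nabla^2G\|\le C.
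$$

*For each group $\Gamma$ of depth $l$,*

$$
\|\nabla_{b_\Gamma}G\|\le C,\qquad \|\nabla_{a_\Gamma}G\|\le C(1+\lambda^2\sqrt{q_l}).
$$

*Proof.* Nonnegativity is immediate. Let $\Sigma$ be the sum inside $H_v$. Since $S\ge0$ and $S''$ is bounded, $(S')^2\le CS$. Hence $\|\nabla\Sigma\|^2\le C\Sigma$. The Hessian of $\Sigma$ is diagonal and bounded, and the derivatives of $H_v$ vanish where $\Sigma\ge1$. So $H_v$ has gradient and Hessian bounded by $C$.

Write

$$
G=\sum_lA_l+\sum_vW_v,\qquad A_l=\sum_{v\text{ of depth }l}H_v(U_v-W_v).
$$

Call $v$ *awake* at a point if $a_{\mathrm{in}(v)}>1/3$ or $b_j>1/3$ for some $j\in J_v$. If $v$ is not awake, then $U_v=W_v=0$ near that point. If some $v'\succ v$ is awake, then $H_v=0$ near that point. Thus, locally, only the last awake node of depth $l$ contributes to $A_l$. The value, gradient and Hessian of $A_l$ are therefore bounded by $C$.

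The function $A_l$ involves only groups of depths $l$ and $l+1$, so each group occurs in at most two of these functions. The functions $W_v$ involve disjoint sets of variables. Their values and first two derivatives are bounded by $C\lambda^2$, and vanish when $a_{\mathrm{in}(v)}<1/2$. All the bounds follow. ∎

Call an index $j$ *active* if $a_j\ge1/8$ or $b_j\ge1/8$. Index $0$ is always active.

**Lemma 6 (Locality).**

*(a) Near a given point, $G$ can depend on $(a_j,b_j)$ only if $j$ is active, or $j-1$ is active, or $j=\mathrm{out}(v)$ with $\mathrm{in}(v)$ active.*

*(b) Let $k\ge1$. On the open set where $a_j<1/8$ for all $j\ge k$ and $b_j<1/8$ for all $j>k$, the function $G$ is independent of $(a_j,b_j)_{j>k}$.*

*Proof.* If $j$ is inactive, then $S(a_j)$, $S(b_j)$, $S(4a_j)$ and $S(4b_j)$ vanish nearby. The remaining occurrences of $a_j,b_j$ are inside $\pi$. They are multiplied by $S(b_j)$, by $S(a_{j-1})$, or, when $j=\mathrm{out}(v)$, by $S(a_{\mathrm{in}(v)})$. This proves (a).

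On the set in (b), the masks do not depend on indices above $k$. A summand of $U_v$ vanishes if $j>k$, and involves only indices at most $k$ otherwise. If $\mathrm{out}(v)>k$, then every index in $H_v$ exceeds $k$, so $(1-H_v)W_v=0$. If $\mathrm{out}(v)\le k$, then $W_v$ involves only indices at most $k$. ∎

In the next lemma, $v$ and $j$ depend on $a$ alone. This is what allows averaging over samples.

**Lemma 7 (A Common Unfinished Link).** *Suppose $a_N<1$ and all coordinates of $a$ are at least $-1$. There are a node $v$ and an index $j\in J_v$, with $a_j<1$ and $a_{\mathrm{out}(v)}<1$, such that for every $b$,*

$$
\partial_{a_j}G\le-H_vS(b_j)+C\lambda^2, \tag{5}
$$

$$
\partial_{a_{\mathrm{out}(v)}}G\le-\lambda^2(1-H_v)+C\lambda^3, \tag{6}
$$

$$
\partial_{b_j}G\ge\lambda^3H_v\,\mathbf 1\{|b_j|\le1\}. \tag{7}
$$

*Proof.* Let $v$ be a deepest node with $a_{\mathrm{in}(v)}\ge1>a_{\mathrm{out}(v)}$. Such a node exists because the root qualifies. We choose $j\in J_v$ with $a_{j-1}\ge1>a_j$.

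If $v$ is a leaf, take $j=\mathrm{out}(v)$. Otherwise, read $a$ along the events

$$
\mathrm{in}(v),\ \mathrm{in}(v_1),\ \mathrm{out}(v_1),\ \mathrm{in}(v_2),\ \mathrm{out}(v_2),\ \mathrm{out}(v).
$$

Some value at least $1$ is followed by a value below $1$. By the choice of $v$, this does not happen between the entry and exit of a child. The other three consecutive pairs are exactly the pairs $(j-1,j)$ with $j\in J_v$.

The variable $a_{\mathrm{out}(v)}$ occurs in no mask. Its occurrence in $W_v$ contributes $-\lambda^2(1-H_v)$ to the derivative. Its occurrence in $U_v$ contributes $-H_vS(b_{\mathrm{out}(v)})$. The only other possible occurrence is in the summand with index $\mathrm{out}(v)+1$, which contributes at most $C\lambda^3$. This proves (6), and also (5) when $j=\mathrm{out}(v)$.

Now let $j=\mathrm{in}(v')$ for a child $v'$ of $v$. The occurrence of $a_j$ in $U_v$ contributes $-H_vS(b_j)$. Its occurrences in $U_{v'}$ and $W_{v'}$ contribute at most $C\lambda^2$. The remaining contributions are

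$$
(\partial_{a_j}H_{v''})(U_{v''}-W_{v''}),\qquad v''\prec v'.
$$

Only the last awake node of that depth can give a nonzero term. That term is at most $C\lambda^2$, because $-C\le\partial_{a_j}H_{v''}\le0$, $U_{v''}\ge0$ and $0\le W_{v''}\le C\lambda^2$. This proves (5).

Finally, $b_j$ occurs only in $U_v$ and in the masks of nodes preceding $v$ at its depth. Those masks vanish locally since $a_{\mathrm{in}(v)}\ge1$. Hence

$$
\partial_{b_j}G=H_v\big[S'(b_j)\pi(a_j)-\lambda^3\pi'(-b_j)\big],
$$

which gives (7). ∎

### A.2 The hard loss

Set $R=\lambda^{-9}$ and $M=\lfloor512R^2\rfloor+1$. Split $\mathbb R^m$, where $m=(2h-1)d$, into one block of $d$ coordinates per group. Write $x^\Gamma$ for the block of $x$ belonging to $\Gamma$.

For $j\in\Gamma$, let $u_j$ be a unit vector supported on that block, with entries $\pm d^{-1/2}$. Call the family *incoherent* if

$$
|\langle u_j,u_{j'}\rangle|\le\frac1{8M}\qquad\text{for all }j\ne j'.
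$$

Define $\psi$ blockwise by

$$
\psi(x)^\Gamma=\Big(1-S\big(\|x^\Gamma\|/(2R)\big)\Big)x^\Gamma.
$$

On blocks of norm at most $R$, both $\psi$ and its derivative equal the identity. Everywhere, $\|\psi(x)^\Gamma\|\le\min\{\|x^\Gamma\|,2R\}$. The first and second derivatives on each block are bounded by $C$ and $C/R$, respectively.

Let $\kappa_\Gamma=\lambda$ for entry groups and $\kappa_\Gamma=\lambda^3$ for exit groups. For $w,z\in\mathbb R^m$, put $a_j=\langle u_j,\psi(w)\rangle$ and $b_j=\langle u_j,\psi(z)\rangle$. Every sample has the loss

$$
\ell(w,z)=G(a,b)+\frac12\sum_\Gamma\kappa_\Gamma\|w^\Gamma\|^2+\frac{\lambda^4}2\big(8hR^2-\|\psi(z)\|^2\big). \tag{8}
$$

The perturbation set is $\mathbb B=\{z:\|z\|_\infty\le R/\sqrt d\}$. Every block of a point in $\mathbb B$ has norm at most $R$.

**Lemma 8.** *For an incoherent family, (8) satisfies Assumption 1 with constants $L_0$ and $\Delta_0h$, where $L_0$ and $\Delta_0$ depend only on $\lambda$.*

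*Proof.* By Gershgorin's theorem, any collection of at most $8M$ vectors from one group has a Gram matrix of norm at most $2$. If $q\le M$ of them satisfy $\langle u_j,x\rangle\ge s>0$, summing gives $qs\le\sqrt{2q}\,\|x^\Gamma\|$. Thus

$$
q\le2\|x^\Gamma\|^2/s^2.
$$

For $s=1/8$ and $\|x^\Gamma\|\le2R$, this rules out $q=M$. Each group therefore has fewer than $2M$ active indices. Taking $s=1/2$ gives, for $l\ge2$,

$$
q_l\le8\min\{\|w^{\Gamma_l^{\rm in}}\|^2,\,4R^2\}. \tag{9}
$$

As $j$ ranges over a group, $j-1$ ranges over at most two groups, counting $\{0\}$ as a group for this purpose. By Lemma 6(a), $G$ depends locally on at most $2M+4M+2M=8M$ indices per group. The matrix whose columns are the corresponding vectors $u_j$ is block diagonal and has norm at most $\sqrt2$.

Consider $G$ as a function of $(\psi(w),\psi(z))$. By Lemma 5 and (9), its Hessian is bounded by $C$, and each block of its gradient is bounded by $CR$. In the chain rule, the term containing the second derivative of $\psi$ is block diagonal, with norm at most $CR\cdot C/R$. The other terms of (8) also have bounded Hessians. Hence $\|\nabla^2\ell\|\le C$.

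Finally, Lemma 5 and (9) show that the first and third terms of (8) both lie in $[0,CR^2h]$. The second is nonnegative, is independent of $z$, and vanishes at $w=0$. This proves nonnegativity and Assumption 1(b). ∎

**Lemma 9 (No Early Stationary Point).** *If $\lambda$ is a sufficiently small absolute constant, the following holds for every incoherent family and every $n$. If $\delta\in\mathbb B^n$ and $\|F(w,\delta)\|\le\lambda^5$, then $a_N\ge1$.*

*Proof.* All samples share $a$, and each has its own $b$. A bar denotes the average over samples. By (2), $\|\nabla_w\phi\|\le\lambda^5$ and $\bar r\le\lambda^5$.

*Step 1: clipping is inactive.* For an entry group, Lemma 5, (9) and the Gram bound give

$$
\lambda\|w^\Gamma\|\le\lambda^5+C(1+\lambda^2\|w^\Gamma\|).
$$

For small $\lambda$, it follows that $\|w^\Gamma\|\le C/\lambda$. By (9) and Lemma 5, the partial gradients of $G$ on every group now have norm at most $C$. For an exit group, we obtain $\lambda^3\|w^\Gamma\|\le C$. All blocks of $w$ therefore have norm less than $R$.

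*Step 2: coordinate equations.* If a vector $\gamma$ is supported on at most $8M$ indices of a group, then for any $j$ in that group,

$$
\Big|\Big\langle u_j,\sum_{j'}\gamma_{j'}u_{j'}\Big\rangle-\gamma_j\Big|\le\frac{\|\gamma\|}{\sqrt{8M}}\le\frac{\|\gamma\|}R. \tag{10}
$$

Taking the inner product of $\nabla_w\phi$ with $u_j$ thus yields

$$
\big|\overline{\partial_{a_j}G}+\kappa_\Gamma a_j\big|\le C\lambda^5\qquad(j\in\Gamma). \tag{11}
$$

For sample $i$, the gradient in the perturbation is $p-\lambda^4\delta_i$, where $p=\sum_j(\partial_{b_j}G)u_j$. Each block of $p$ has norm at most $C$. Let $\nu$ be the projection of this gradient onto $N_{\mathbb B}(\delta_i)$.

A coordinate $\nu_e$ is nonzero only if its box constraint is tight and the gradient points outward. In that case $|p_e|=|\nu_e|+\lambda^4R/\sqrt d$, so

$$
|\nu_e|\le|p_e|\le\frac{p_e^2\sqrt d}{\lambda^4R}.
$$

Consequently, $|\langle u_j,\nu\rangle|\le C/(\lambda^4R)=C\lambda^5$. Since $\|p-\lambda^4\delta_i-\nu\|=r_i$, inequality (10) gives

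$$
\big|\partial_{b_j}G-\lambda^4b_j\big|\le r_i+C\lambda^5. \tag{12}
$$

*Step 3: the unfinished link.* If some $a_j<-1$, then locally $G$ depends on $a_j$ only through $\pi(a_j)$, with nonnegative coefficients. Hence $\partial_{a_j}G\le0$ for every sample. Since $\kappa_\Gamma\ge\lambda^3$, this contradicts (11) for small $\lambda$.

Suppose now that $a_N<1$, and take $v,j$ from Lemma 7. Combining (11) with (5) and with (6) gives

$$
\overline{H_vS(b_j)}\le C\lambda,\qquad \overline{1-H_v}\le C\lambda. \tag{13}
$$

The first bound uses $a_j<1$ and $\kappa_\Gamma\le\lambda$. The second uses $a_{\mathrm{out}(v)}<1$ and $\kappa_\Gamma=\lambda^3$ on exit groups.

For each sample, we claim that

$$
H_v(1-S(b_j))\le C\lambda+r_i/\lambda^4. \tag{14}
$$

There are three cases.

- If $b_j>1$, the left side is zero.
- If $|b_j|\le1$, then (7) and (12) give $\lambda^3H_v\le\lambda^4+r_i+C\lambda^5$.
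- If $b_j<-1$, they give $\lambda^4\le r_i+C\lambda^5$, so the right side of (14) is at least $1$.

Average (14) and add the two bounds in (13). Since

$$
H_vS(b_j)+(1-H_v)+H_v(1-S(b_j))=1,
$$

we obtain $1\le C\lambda$. This is false for sufficiently small $\lambda$. ∎

### A.3 Proof of Theorem 1

Fix $\lambda$ as in Lemma 9, so that $R,M,L_0,\Delta_0$ are absolute constants. Take $h=\lceil\log_2(K+2)\rceil$, which ensures $N\ge K+1$. We first treat the loss (8) with implicit step sizes at most $1/(2L_0)$.

Draw all signs in the vectors $u_j$ independently and uniformly. Let $\ell^{[k]}$ be (8) with $u_j$ replaced by zero for $j>k$. Consider an auxiliary run of the algorithm in which query $k$ is answered using $\ell^{[k]}$, with ties in (4) broken lexicographically. We may assume that there are exactly $K$ queries, and we regard the output as query $K+1$.

In this run, query $(w^k,\delta^k)$ depends only on the algorithm's seed and $u_1,\dots,u_{k-1}$. The implicit answers $\delta_i^{k,+}$ depend only on the seed and $u_1,\dots,u_k$. Let $\mathcal E$ be the event that the family is incoherent and

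$$
\begin{aligned}
\langle u_j,\psi(w^k)\rangle&<1/8 &&(k\le K+1,\ j\ge k),\\
\langle u_j,\psi(\delta_i^k)\rangle,\ \langle u_j,\psi(\delta_i^{k,+})\rangle&<1/8 &&(k\le K,\ j>k,\ i\in[n]).
\end{aligned}
$$

In each inner product, $u_j$ is independent of the other vector, whose blocks have norm at most $2R$. Hoeffding's inequality and a union bound give

$$
\Pr(\mathcal E^c)\le N^2e^{-d/(128M^2)}+(K+1)(2n+1)N\,e^{-d/(512R^2)}.
$$

Since $N=O(K)$, this is at most $1/2$ for some $d=O(\log(nK))$.

On $\mathcal E$, Lemma 6(b) shows that $\ell$ and $\ell^{[k]}$ agree near $(w^k,\delta_i^k)$ and near $(w^k,\delta_i^{k,+})$. The returned values and gradients are therefore correct for $\ell$. Moreover, $\delta_i^{k,+}$ satisfies the first-order optimality condition of (4) for $\ell$. That problem is strongly concave by Lemma 8, so $\delta_i^{k,+}$ is its unique solution.

By induction, the auxiliary and true runs coincide on $\mathcal E$. Their output has $a_N<1/8$, so Lemma 9 gives $\|F\|>\lambda^5$. Averaging over the family, some fixed incoherent family has this property with probability at least $1/2$ over the seed.

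For general parameters, set

$$
L'=\frac L{1+2L\tau},\qquad \beta=\frac\Delta{\Delta_0h},\qquad s^2=\frac{\beta L_0}{L'}.
$$

Use the loss $\beta\ell(w/s,z/s)$ and the set $s\mathbb B$. This instance satisfies Assumption 1 with constants $L'\le L$ and $\Delta$. An implicit step of size $t\le\tau$ corresponds to one of size $tL'/L_0\le1/(2L_0)$ for $\ell$. Squared residuals are multiplied by $\beta^2/s^2$. With probability at least $1/2$, therefore,

$$
\|F\|^2>\frac{\lambda^{10}}{L_0\Delta_0}\cdot\frac{L\Delta}{(1+2L\tau)h}.
$$

Since $h=O(\log K)$ and $m=(2h-1)d$, the theorem follows. ∎

### A.4 Proof of Theorem 2

Dividing the losses by $L$, we may assume $L=1$. Write $g=\nabla_w\phi$. By (3),

$$
0\le\phi/2\le Q\le\phi.
$$

**Lemma 10 (One-Level Result).** *In a call of Algorithm 1, let $w'=w-g(w,x)/4$. Suppose $Q(w,x)\ge e$ and $Q(w',y)\ge e$ for some $e\ge0$. Then the returned perturbation has merit at $w$ at least*

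$$
\Big(1-\frac1n\Big)\Big(e+\frac{\|F(w,x^+)\|^2}{1712}\Big).
$$

*Proof.* Put $p=g(w,x)$, $q=g(w,y)$, $Q_x=Q(w,x)$ and $Q_y=Q(w,y)$.

Choose each block from $x$ or $y$ with an independent fair coin. The resulting gradient in $w$ has mean $(p+q)/2$. By (3), its variance is

$$
\frac1{4n^2}\sum_i\|\nabla_w\ell_i(w,x_i)-\nabla_w\ell_i(w,y_i)\|^2
\le\frac{\phi(w,x)+\phi(w,y)}n\le\frac{2(Q_x+Q_y)}n.
$$

Line 4 and the parallelogram identity therefore give

$$
Q(w,z)\ge\Big(1-\frac1n\Big)\Big[\frac{Q_x+Q_y}2+\frac{\|p-q\|^2}{16}\Big]. \tag{15}
$$

Smoothness gives

$$
\phi(w',y)\le\phi(w,y)-\tfrac14\langle p,q\rangle+\tfrac1{32}\|p\|^2,\qquad
\|g(w',y)\|^2\ge\|q\|^2-\tfrac12\|p\|\|q\|.
$$

Hence

$$
e\le Q(w',y)\le Q_y-\tfrac14\langle p,q\rangle+\tfrac3{32}\|p\|^2+\tfrac1{16}\|q\|^2.
$$

Substitute this and $Q_x\ge e$ into (15). The inner products cancel, and we obtain

$$
Q(w,z)\ge(1-1/n)(e+X),\qquad X=\|p\|^2/64. \tag{16}
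$$

Next let $D^2=\frac1n\sum_i\|x_i^+-x_i\|^2$. The optimality condition of the projection and smoothness give

$$
\phi(w,x^+)\ge\phi(w,x)+D^2/2,\qquad \|g(w,x^+)\|\le\|p\|+D,
$$

as well as $r_i\le2\|x_i^+-x_i\|$ at $(w,x^+)$. It follows that

$$
Q(w,x^+)\ge e+\tfrac14D^2-\tfrac12\|p\|D\ge e+Y,\qquad Y=\tfrac18D^2-\tfrac12\|p\|^2. \tag{17}
$$

Finally,

$$
\|F(w,x^+)\|^2\le2\|p\|^2+6D^2=1664X+48Y\le1712\max\{X,Y\}.
$$

Together with (16) and (17), this proves the lemma. ∎

Let $\varepsilon$ be the smallest residual of any recorded pair, and set $\gamma=\varepsilon^2/1712$. By induction, each call of depth $j$ returns a perturbation whose merit at that call's $w$ is at least $e_j$, where

$$
e_0=0,\qquad e_j=(1-1/n)(e_{j-1}+\gamma).
$$

The top call has $w=0$. Using $(1-1/n)^k\le(1+k/n)^{-1}$, we get

$$
2\Delta\ge e_k=\gamma(n-1)\big(1-(1-1/n)^k\big)\ge\gamma\,\frac{(n-1)k}{n+k}.
$$

For $n\ge2$, this gives $\varepsilon^2\le6848\,\Delta(1/k+1/n)$. For $n=1$, the pair recorded by the top call has $\|F\|^2\le4\Delta$ by (3). ∎

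### A.5 Proof of Theorem 3

Again assume $L=1$, replacing $\Delta$ by $\Delta/L$ and $\tau$ by $L\tau$. If $n=1$, then $K=1$ and (3) suffices. Let $n\ge2$ and $\sigma=1/(4n)$. Write $g^k=\nabla_w\phi(w^k,\delta^k)$ and $P=(P_1,\dots,P_n)$. Let $\mathbb E_k$ denote expectation over the index drawn in iteration $k$, given the past.

Define

$$
\Phi(w)=\max_{\delta\in\mathbb B^n}\Big[\phi(w,\delta)-\frac1{2\tau n}\sum_i\|\delta_i\|^2\Big].
$$

Since $\Phi(w)\ge\phi(w,0)\ge0$, Assumption 1(b) gives

$$
\phi(w,\delta)\le\Phi(w)+\Delta,\qquad \frac1n\sum_i\|P_i(w)\|^2\le2\tau\Delta. \tag{18}
$$

*The gradient in $w$.* Put $s=\nabla_w\phi(w^{k+1},P(w^{k+1}))$. Evaluate the maximum defining $\Phi(w^k)$ at $P(w^{k+1})$ and use smoothness. This yields

$$
\Phi(w^{k+1})\le\Phi(w^k)-\sigma\langle s,g^k\rangle+\tfrac12\sigma^2\|g^k\|^2. \tag{19}
$$

Write $g^{k+1}=g^k+e+\xi/n$. Here $e=\nabla_w\phi(w^{k+1},\delta^k)-g^k$, and $\xi$ is the change in $\nabla_w\ell_i(w^{k+1},\cdot)$ caused by updating the selected block. By smoothness, (3) and (18),

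$$
\|e\|\le\sigma\|g^k\|,\qquad \mathbb E_k\xi=s-g^k-e,\qquad \mathbb E_k\|\xi\|^2\le8\big(\Phi(w^{k+1})+\Delta\big).
$$

Expanding the square gives

$$
\mathbb E_k\|g^{k+1}\|^2\le\Big(1-\frac2n+2\sigma+2\sigma^2\Big)\|g^k\|^2+\frac2n\langle s,g^k\rangle+\frac{16}{n^2}\big(\Phi(w^{k+1})+\Delta\big). \tag{20}
$$

Let $V^k=\Phi(w^k)+\Delta+\|g^k\|^2/8$. Adding one eighth of (20) to (19) cancels the inner products and gives

$$
\Big(1-\frac2{n^2}\Big)\mathbb EV^{k+1}\le\mathbb EV^k-\frac1{8n}\mathbb E\|g^k\|^2. \tag{21}
$$

We have $V^0\le4\Delta$ and $(1-2/n^2)^{n^2}\ge1/16$. Thus $\mathbb EV^k\le64\Delta$ for $k\le n^2$. Summing (21) yields

$$
\sum_{k<K}\mathbb E\|g^k\|^2\le8n\Big(4\Delta+\frac{128K\Delta}{n^2}\Big)\le1056\,n\Delta. \tag{22}
$$

*The residuals in $\delta$.* Let $w_i^k$ be the parameter iterate at which $\delta_i^k$ was computed. The optimality condition for $P_i(w_i^k)$ shows that, at $(w^k,\delta^k)$,

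$$
r_i\le\|w^k-w_i^k\|+\|\delta_i^k\|/\tau.
$$

Set $Z^k=\frac1n\sum_i\|w^k-w_i^k\|^2$, so that $Z^0=0$. Young's inequality gives

$$
\mathbb E_kZ^{k+1}\le\Big(1-\frac1n\Big)\Big[\Big(1+\frac1{2n}\Big)Z^k+(1+2n)\sigma^2\|g^k\|^2\Big]
\le\Big(1-\frac1{2n}\Big)Z^k+\frac{\|g^k\|^2}{8n}.
$$

Hence $\sum_{k<K}\mathbb EZ^k\le\frac14\sum_{k<K}\mathbb E\|g^k\|^2$.

For $Y^k=\frac1n\sum_i\|\delta_i^k\|^2$, inequality (18) gives $Y^0\le2\tau\Delta$ and $\mathbb E_kY^{k+1}\le(1-1/n)Y^k+2\tau\Delta/n$. So $\mathbb EY^k\le2\tau\Delta$ for every $k$. Finally,

$$
\|F(w^k,\delta^k)\|^2\le\|g^k\|^2+2Z^k+2Y^k/\tau^2.
$$

Averaging and applying (22) gives the bound $1584\,n\Delta/K+4\Delta/\tau$. ∎

### A.6 Proof of Corollary 4

By Theorem 1, a successful algorithm must have $\log K\ge cT/(1+L\tau)$. This proves the lower bounds in both parts.

For the upper bound in (a), apply Theorem 2 with $k=\lceil14000\,T\rceil$ and $n\ge14000\,T$.

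For the upper bound in (b), run Algorithm 2 for $K=\lceil9600\,nT\rceil$ iterations, which is at most $n^2$ when $C$ is large. Return a uniformly random iterate among the first $K$. If $\tau\ge24\Delta/\varepsilon^2$, Theorem 3 bounds its expected squared residual by $\varepsilon^2/3$. Markov's inequality completes the proof. ∎
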